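\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{corollary}[defn]{Corollary}
\newcommand{\QED}{\hspace*{\fill}$\blacksquare$\medskip}
\newcommand{\Proof}{\noindent{\it Proof.} }
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\QL}{\mathsf{QL}}
\newcommand{\GL}{\mathcal{G}_{\mathsf{L}}}
\newcommand{\To}{\Rightarrow}
\newcommand{\Cut}{\mathrm{Cut}}

\begin{document}

\begin{center}\Large
Cut-Elimination for Quantified Modal Logics\\ in Two-Sorted Hypersequent Calculi
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.}
Kushida proved cut-elimination for his two-sorted hypersequent calculi for twelve of the fifteen propositional logics of the modal cube. He left open the other three and all the quantified versions. We decide each of these cases for his calculi. Without the Barcan rule, cut-elimination holds for the quantified versions of all twelve logics, and it fails for {\sf KB}, {\sf KDB}, {\sf KTB}. The positive proof is syntactic. With additional structural rules, it also covers every extension of {\sf K5} by axioms of modal depth at most one. It thereby gives cut-free calculi for infinitely many Kripke incomplete predicate logics, including {\sf QK5} and {\sf QKD5}. With the Barcan rule, cut-elimination holds in the cube only for {\sf KB5} and {\sf S5}, and for {\sf K45} and {\sf KD45} once a derivable rule is made primitive. We also show that {\sf QK45} and {\sf QKD45} have Craig interpolation, whereas {\sf QK5} and {\sf QKD5} do not.\par}

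\section{Introduction.}

The modal cube consists of the fifteen logics obtained from {\sf K} by adding some of the axioms $D,T,4,B,5$. Kushida \cite{kushida} gave a common proof theory for them. His hypersequents contain sequents of two sorts: $\Gamma\to\Delta$ is read as an implication, and $\Gamma\To\Delta$ as a necessary implication. His main theorem is cut-elimination for the propositional calculi other than those for {\sf KB}, {\sf KDB} and {\sf KTB}. For each logic $\sM$ of the cube he also defined two quantified calculi. In $\sM^+$ the quantifier rules act on $\to$-sequents. The calculus $\sM^{BF}$ has in addition the rule $\forall r_2$, which introduces $\forall$ on the right of a $\To$-sequent and amounts to the Barcan formula. Cut-elimination for these calculi was posed as an open problem.

We extend the theorem to predicate logic and to infinitely many logics, and we find exactly which of Kushida's calculi satisfy it. Write $\QL$ for the least predicate extension of a propositional modal logic $\sL$. The language has no equality or function symbols.

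\begin{theorem}\label{main}
Let $\sL$ be one of {\sf K, D, T, K4, KD4, S4, K45, KD45}, or an extension of {\sf K5} by any set of axioms of modal depth at most one. For every hypersequent $\cH$, the following are equivalent.
\begin{enumerate}
\item $\cH$ is provable in $\sL^+$.
\item The formula image of $\cH$ is a theorem of $\QL$.
\item $\cH$ has a cut-free proof in $\sL^+$ which applies no propositional or quantifier rule to a $\To$-sequent and does not use the rules $4_r$, $5_1$, $B_1$.
\end{enumerate}
\end{theorem}

The extensions of {\sf K5} in question include {\sf K5}, {\sf KD5}, {\sf KB5} and {\sf S5}. For logics of the cube, $\sL^+$ is Kushida's calculus without change. For the others it is ${\sf K5}^+$ with structural rules given in \S2. Thus the quantifier-free case already contains Kushida's theorem, and shows that several of his rules are not needed.

The next theorem also involves $\forall l_2$, the left rule for $\forall$ in $\To$-sequents, which is derivable with cut in all the quantified calculi.

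\begin{theorem}\label{table}
For the logics $\sM$ of the cube, cut-elimination holds or fails as follows. In the last row it already fails for the propositional calculi.
\begin{center}\rm
\begin{tabular}{|l|c|c|c|}\hline
$\sM$ & $\sM^+$ & $\sM^{BF}$ & $\sM^{BF}+\forall l_2$\\ \hline
{\sf K, D, T, K4, KD4, S4, K5, KD5} & holds & fails & fails\\
{\sf K45, KD45} & holds & fails & holds\\
{\sf KB5, S5} & holds & holds & holds\\
{\sf KB, KDB, KTB} & fails & fails & fails\\ \hline
\end{tabular}
\end{center}
\end{theorem}

The main interest of Theorem \ref{main} lies in the Euclidean logics without the Barcan formula. Shehtman \cite{shehtman} showed that {\sf QK5} and {\sf QK45} are Kripke incomplete. For instance, $\Box\forall x(\Box Px\supset Px)$ holds on all Euclidean frames but is provable in neither. Lyon and Orlandelli \cite{lo23,lo26} have given cut-free nested sequent calculi for a wide range of quantified modal logics. Those logics are defined by classes of frames, so their Euclidean systems prove this formula and do not axiomatize {\sf QK5}. For the same reason, Theorem \ref{main} cannot be proved by extracting Kripke countermodels from failed proof searches. We know of no earlier cut-free calculus for {\sf QK5} or {\sf QKD5}.

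In the propositional case, cut-free calculi for {\sf K5} are known from Br\"unnler \cite{brunnler}, Kuznets and Lellmann \cite{kl}, and van der Giessen, Jalali and Kuznets \cite{gjk}. Shvarts \cite{shvarts} gave ordinary sequent calculi for {\sf K45} and {\sf KD45}. The closest to our method is \cite{kl}, where a hypersequent is attached to a distinguished sequent and there are two cut rules, one for each part. We use the same structure, but we never decompose a formula inside a $\To$-sequent. Instead, a copy of that sequent replaces the distinguished one, and the original is kept for later use. Eigenvariables then appear only where they are sound without the Barcan formula, and a cut in a $\To$-sequent reduces to a cut in a $\to$-sequent. The latter is removed by substituting for the ancestors of the cut formula, in the manner of Belnap \cite{belnap} and of the top-down method of \cite{kushida}.

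The sections are arranged as follows. In \S2 we recall the calculi. In \S3 we introduce an auxiliary rooted calculus and relate it to the axiomatic and hypersequent systems. In \S4 we prove Theorem \ref{main} and treat {\sf KB}, {\sf KDB}, {\sf KTB}. In \S5 we turn to the Barcan formula and finish Theorem \ref{table}. In \S6 we give applications to incompleteness and interpolation, and \S7 concludes.

\section{Proof System}

Formulas are built from $\bot$ and atoms $P(x_1,\dots,x_n)$, $n\ge0$, by $\neg,\wedge,\Box,\forall$. The other operators are abbreviations; in particular, $A\supset B$ is $\neg(A\wedge\neg B)$. We identify formulas that differ only in their bound variables.

The axioms of $\QL$ are the instances of the axioms of $\sL$, together with $\forall xA\supset A[y/x]$ and $\forall x(A\supset B)\supset(A\supset\forall xB)$, where in the latter $x$ is not free in $A$. Its rules are modus ponens, generalization and necessitation. The Barcan formula $BF$ is the scheme $\forall x\Box A\supset\Box\forall xA$. We use the following modal axioms, where $n\geq 0$.
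\[
\begin{array}{ll}
D:\ \neg\Box\bot \qquad T:\ \Box p\supset p & 4:\ \Box p\supset\Box\Box p\\[2pt]
B:\ \neg p\supset\Box\neg\Box p & 5:\ \neg\Box p\supset\Box\neg\Box p
\end{array}
\]
\[
\begin{array}{ll}
Alt_n: & \bigwedge_{0\le i<j\le n}\Box(p_i\vee p_j)\ \supset\ \bigvee_{0\le i\le n}\Box p_i\\[3pt]
Ref_n: & \bigwedge_{0\le i<j\le n}\Box(p_i\vee p_j)\wedge\Box q\ \supset\ q\vee\bigvee_{0\le i\le n}\Box p_i
\end{array}
\]
A point of a frame validates $Alt_n$ iff it has at most $n$ successors. It validates $Ref_n$ iff it has at most $n$ successors or is reflexive. We sort the logics into four groups.
\begin{center}
\begin{tabular}{ll}
$\alpha$: & {\sf K, D, T, K4, KD4, S4}\\
$\beta_4$: & {\sf K45, KD45}\\
$\beta_5$: & the extensions of {\sf K5} by axioms of modal depth at most one\\
$\gamma$: & {\sf KB, KDB, KTB}
\end{tabular}
\end{center}

\begin{lemma}\label{depthone}
Every logic in $\beta_5$ is axiomatized over {\sf K5} by some of $D$, $Alt_n$, $Ref_m$.
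\end{lemma}

\Proof
Let $\Sigma$ be a set of formulas of modal depth at most one. Whether a point of a finite frame validates $\Sigma$ depends only on the number $s$ of its successors and on whether it is reflexive. A refutation survives when we add a new successor with the valuation of an old one. It also survives when we replace a loop by an arrow to a new point with the same valuation. Hence there are $0\le m\le n\le\infty$ such that a point with $s\ge1$ validates $\Sigma$ iff $s\le m$, or it is reflexive and $s\le n$.

Take $Alt_n$ and $Ref_m$, omitting those with infinite index, and add $D$ if $\Sigma$ fails at points without successors. These axioms have the same finite frames as $\Sigma$. Every normal extension of {\sf K5} has the finite model property (Nagle \cite{nagle}), so the two logics coincide.
\QED

We fix such an axiomatization for each logic in $\beta_5$. In particular, ${\sf KB5}={\sf K5}+Ref_0$ and ${\sf S5}={\sf K5}+D+Ref_0$.

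We now recall the calculi of \cite{kushida}. A sequent is $\Gamma\to\Delta$ or $\Gamma\To\Delta$ with $\Gamma,\Delta$ finite multisets, and $\gg$ stands for either arrow. A hypersequent is a nonempty finite multiset of sequents. Its formula image $f(\cH)$ is the disjunction of the formulas
\[
f(\Gamma\to\Delta)=\textstyle\bigwedge\Gamma\supset\bigvee\Delta,\qquad
f(\Gamma\To\Delta)=\Box(\bigwedge\Gamma\supset\bigvee\Delta)
\]
for its members. A superscript arrow gives the sort of a sequent, or of all sequents in a hypersequent. We write $S\cdot S'$ for the sequent obtained by joining the antecedents and joining the succedents.

The initial sequents are $A\gg A$ and $\bot\gg$. The rules of {\sf LK} for $\neg$ and $\wedge$, weakening ($iw$), contraction ($ic$) and $cut$ may be applied to sequents of either sort, in the presence of a side hypersequent $\cH$. The other rules are these.
{\small
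\[
\frac{\cH}{\cH|S}\,ew\qquad
\frac{\cH|S^\gg|S'^\gg}{\cH|(S\cdot S')^\gg}\,merge\qquad
\frac{\cH|(S\cdot S')^\to}{\cH|S^\to|S'^\to}\,split
\]
\[
\frac{\cH|\To A}{\cH|\to\Box A}\,nec_1\qquad
\frac{S^\to}{S^\To}\,nec_2\qquad
\frac{\cH|A,\Gamma\To\Delta}{\cH|\Box A\to|\Gamma\To\Delta}\,K
\]
\[
\frac{\cH|\To}{\cH|\to}\,D\qquad
\frac{\cH|A,\Gamma\gg\Delta}{\cH|\Box A,\Gamma\gg\Delta}\,T_1\qquad
\frac{\cH|S^\To}{\cH|S^\to}\,T_2
\]
\[
\frac{\cH|\Box A,\Gamma\To\Delta}{\cH|\Box A\to|\Gamma\To\Delta}\,4_l\qquad
\frac{\cH|\To A}{\cH|\To\Box A}\,4_r\qquad
\frac{\cH|\Box A,\Gamma\to\Delta}{\cH|\Box A\To|\Gamma\to\Delta}\,5_1\qquad
\frac{\cH^\To|S^\to}{\cH^\To|S^\To}\,5_2
\]
\[
\frac{\cH|A,\Gamma\to\Delta}{\cH|\Box A\To|\Gamma\to\Delta}\,B_1\qquad
\frac{\cH^\To|S^\to}{\cH^\to|S^\To}\,B_2\qquad
\frac{\cH^\To|\cI^\To|S^\to}{\cH^\To|\cI^\to|S^\To}\,B_25
\]}%
Every calculus has the rules of the first two lines, and each of the axioms $D,T,4,5,B$ contributes the rules that bear its name, apart from $B_25$. There are two exceptions: {\sf KB5} has $5_1,5_2,B_1,B_25$, and {\sf S5} has the rules for $T$, $4$ and $5$. The quantifier rules are
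\[
\frac{\cH|A[y/x],\Gamma\gg\Delta}{\cH|\forall xA,\Gamma\gg\Delta}\,\forall l\qquad\qquad
\frac{\cH|\Gamma\gg\Delta,A[y/x]}{\cH|\Gamma\gg\Delta,\forall xA}\,\forall r
\]
where in $\forall r$ the variable $y$ is not free in the conclusion. They carry the subscript $1$ if $\gg$ is $\to$, and $2$ otherwise. The calculus $\sM^+$ has $\forall l_1$ and $\forall r_1$, and $\sM^{BF}$ is $\sM^++\forall r_2$.

For $\sL\in\beta_5$ outside the cube, we define $\sL^+$ as ${\sf K5}^+$ together with those of the rules $D$, $alt_n$, $ref_n$ which correspond to its axioms:
\[
\frac{\{\cH|(S_i\cdot S_j)^\To\}_{0\le i<j\le n}}{\cH|S_0^\To|\cdots|S_n^\To}\,alt_n\qquad
\frac{\{\cH|(S_i\cdot S_j)^\To\}_{0\le i<j\le n}\qquad \cH|R^\To}{\cH|R^\to|S_0^\To|\cdots|S_n^\To}\,ref_n
\]
The first has the familiar form of a hypersequent rule bounding the number of worlds; compare Lahav \cite{lahav}.

\begin{lemma}\label{sound}
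If $\cH$ is provable in $\sL^+$, then $f(\cH)\in\QL$. If $\cH$ is provable in $\sM^{BF}+\forall l_2$, then $f(\cH)\in{\sf QM}+BF$.
\end{lemma}

\Proof
For $nec_2,5_2,B_2,B_25$, apply necessitation and then, as appropriate, $\Diamond\Box A\supset\Box A$ or $\Diamond\Box A\supset A$. For $\forall r_1$ use generalization, and for $\forall r_2$ use generalization and $BF$. In every other rule the images of the premises provably imply the image of the conclusion.
\QED

\section{Rooted Proofs and Their Relationship to the Other Systems}

Fix $\sL$ in $\alpha$, $\beta_4$ or $\beta_5$. We call {\sf K4, KD4, S4, K45, KD45} the {\it $4$-systems}. The logics in $\beta_5$ are not counted among them, even if they derive the axiom $4$.

In the auxiliary calculus a sequent is a finite set of signed formulas, with $A^-$ for an antecedent formula and $A^+$ for a succedent formula. A {\it state} $X=(R;H)$ consists of a sequent $R$, its {\it root}, and a finite set $H$ of sequents, its {\it components}. It stands for the hypersequent $R^\to|H^\To$. We write $X,\sigma$ for the result of adding a signed formula $\sigma$ to the root, and likewise $X,S$ for a set $S$. We write $X|S$ for the result of adding $S$ as a component.

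\begin{defn}\rm
The {\it local rules} have conclusion $X=(R;H)$ and are as follows.
\begin{center}
\begin{tabular}{lll}
rule & condition & premises\\ \hline
$id$ & $P^-,P^+\in R$ with $P$ an atom, or $\bot^-\in R$ & none\\
$\neg^\pm$ & $(\neg A)^\pm\in R$ & $X,A^\mp$\\
$\wedge^-$ & $(A\wedge B)^-\in R$ & $X,A^-,B^-$\\
$\wedge^+$ & $(A\wedge B)^+\in R$ & $X,A^+$ and $X,B^+$\\
$\forall^-$ & $(\forall xA)^-\in R$ & $X,A[y/x]^-$\\
$\forall^+$ & $(\forall xA)^+\in R$, $y$ not free in $X$ & $X,A[y/x]^+$\\
$\Box^+$ & $(\Box A)^+\in R$ & $X|\{A^+\}$\\
$\Box^-$ & $(\Box A)^-\in R$, $S\in H$ & $X|S\cup\{A^-\}$\\ \hline
$t$ & $(\Box A)^-\in R$ & $X,A^-$\\
$d$ & none & $X|\emptyset$\\
$alt_n$ & $S_0,\dots,S_n\in H$ & $X|S_i\cup S_j$ $(i<j)$\\
$ref_n$ & $S_0,\dots,S_n\in H$ & $X|S_i\cup S_j$ $(i<j)$, $X|R$
\end{tabular}
\end{center}
The signed formulas in the condition are {\it principal}, and the components in it are {\it selected}. The $S_i$ need not be distinct. There is one rule that is not local:
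\[
\frac{(R^\circ\cup S;\,H^\circ)}{(R;H)}\ jump\qquad(S\in H).
\]
Here $R^\circ$ is the set of members of $R$ of the form $(\Box C)^-$ if $\sL$ is a $4$-system, and is empty otherwise. Also, $H^\circ=\emptyset$ if $\sL\in\alpha$, and $H^\circ=H$ otherwise.

The calculus $\GL$ has $jump$ and the rules from $id$ to $\Box^-$. It has $t,d,alt_n,ref_n$ when $T,D,Alt_n,Ref_n$, respectively, is among the axioms of $\sL$. We write $\vdash X$ for derivability in $\GL$.
\end{defn}

Note that $t$ occurs only in $\alpha$, and $alt_n,ref_n$ only in $\beta_5$. There is no cut rule. Put $(R;H)\preceq(R';H')$ if $R\subseteq R'$ and every member of $H$ is included in some member of $H'$. The conclusion of a local rule is $\preceq$ each of its premises.

\begin{lemma}\label{mono}
Suppose $X$ has a derivation of height at most $h$. Then so has every result of substituting variables for free variables in $X$, and so has every $X'\succeq X$.
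\end{lemma}

\Proof
Both claims follow by induction on $h$, renaming eigenvariables when needed. For the second, apply the last rule to $X'$, selecting components that include the ones selected in $X$. Each new premise is $\succeq$ the corresponding old one.
\QED

We refer to the second claim as {\it monotonicity}.

\begin{lemma}\label{axioms}
Every state whose root contains $A^-$ and $A^+$ is derivable. Moreover, $\vdash(\{A^+\};\emptyset)$ for every axiom $A$ of $\QL$.
\end{lemma}

\Proof
We describe derivations from the conclusion upward. The first claim is an induction on $A$; for $A=\Box B$ use $\Box^+$, $\Box^-$ and $jump$. Tautologies and quantifier axioms are then derived as in {\sf LK}. For the modal axioms we omit propositional steps.

For the axiom $K$ use $\Box^+$, $\Box^-$ twice, and $jump$. For $D$ use $d$, $\Box^-$, $jump$. For $T$ use $t$. For $4$ use $\Box^+$ and $jump$, which retains $(\Box A)^-$.

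For $5$, the root contains $(\Box A)^+$ and $(\Box\neg\Box A)^+$. Create the components $\{A^+\}$ and $\{(\neg\Box A)^+\}$ and jump to the second. The root now receives $(\Box A)^-$. Apply $\Box^-$ to the first component and jump to $\{A^+,A^-\}$.

For $Alt_n$ and $Ref_n$, create the components $\{A_i^+\}$ and apply $alt_n$ or $ref_n$. In the premise for $i<j$, add $(A_i\vee A_j)^-$ to $\{A_i^+,A_j^+\}$ by $\Box^-$ and jump there. In the last premise of $ref_n$, the root $R$ contains $(\Box C)^-$ and $C^+$, where $C$ is the formula substituted for $q$. Add $C^-$ to the component $R$ and jump there.
\QED

For a hypersequent $\cH$, let $X_\cH$ be the state whose root is the union of the $\to$-sequents of $\cH$ and whose components are its $\To$-sequents.

\begin{lemma}\label{back}
If $\vdash X_\cH$, then $\cH$ has a proof as in item 3 of Theorem \ref{main}.
\end{lemma}

\Proof
We first translate a derivation of any state $(R;H)$ into such a proof of $R^\to|H^\To$. The rules $iw,ic,ew,merge$ are used without mention.

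The propositional and quantifier rules become the corresponding rules on $\to$-sequents. The rules $\Box^+,\Box^-,t,d$ become $nec_1,K,T_1,D$, and $alt_n,ref_n$ become their namesakes. For $jump$, apply $nec_2$ (in $\alpha$) or $5_2$ (otherwise) to the translated premise. This gives $(R^\circ\cup S)^\To|(H^\circ)^\To$. Then move the members of $R^\circ\setminus S$ out by $4_l$.

Kushida's calculi for {\sf S5} and {\sf KB5} need a further word. In ${\sf S5}^+$, both $d$ and $ref_0$ are simulated by $T_2$. In ${\sf KB5}^+$, an instance of $ref_0$ selecting $S\in H$ is simulated by passing successively from $R^\to|H^\To|R^\To$ to
\[
H^\To|R^\To\ \ (5_2),\qquad H^\To|R^\To|S^\to\ \ (ew),\qquad H^\To|R^\to|S^\To\ \ (B_25),
\]
and then merging $S^\To$ with its copy in $H^\To$.

Now let $(R;H)=X_\cH$. If $\cH$ has a $\to$-sequent, we recover $\cH$ by $split$ and weakening. If it has none, then $R=\emptyset$ and we must remove the empty $\to$-sequent. In $\beta_4$ and $\beta_5$ this is done by $5_2$ and $merge$. In $\alpha$, a derivation of $(\emptyset;H)$ ends with a jump followed by zero or more applications of $d$. The premise of that jump is $(S;\emptyset)$ with $S\in H$ or $S=\emptyset$. The case $S=\emptyset$ is excluded by the translation, Lemma \ref{sound} and the consistency of $\QL$. So $S^\to$ has a proof of the required kind, and $nec_2$ and weakening give $\cH$.
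\QED

\section{Cut-Elimination}

Let $\Cut(A)$ be the following statement.
\begin{center}
For every state $X$, if $\vdash X,A^+$ and $\vdash X,A^-$, then $\vdash X$.
\end{center}
We shall prove it by induction on the number of logical symbols in $A$. The first lemma is needed only for {\sf T} and {\sf S4}.

\begin{lemma}\label{refl}
Suppose $\GL$ has the rule $t$. If $\vdash X|S$, then $\vdash X,S$.
\end{lemma}

\Proof
We use induction on the height, recalling that $\sL\in\alpha$. Suppose the last rule is $\Box^-$, selecting $S$ and adding $C^-$. Monotonicity and the induction hypothesis give $\vdash X,S,C^-$, and we apply $t$. For any other local inference, apply the induction hypothesis to the premises and then the same rule. If the last rule is a jump to $S$, its premise is $\preceq X,S$. If it is a jump to a component of $X$, the same premise yields $X$.
\QED

Next we reduce a cut in a component to a cut in the root.

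\begin{lemma}\label{boxcut}
Assume $\Cut(A)$. If $\vdash X|S\cup\{A^+\}$ and $\vdash X|S\cup\{A^-\}$, then $\vdash X|S$.
\end{lemma}

\Proof
Write $S^\pm$ for $S\cup\{A^\pm\}$, and let $X=(R;H)$. We use induction on the sum of the two heights.

\medskip
{\it Case 1.} One derivation, say that of $X|S^+$, ends with a local rule. Apply the same rule with conclusion $X|S$, selecting $S$ wherever $S^+$ was selected. Each new premise has one of two forms.

The first is $X'|S$ with $X'\succeq X$, where the old premise was $X'|S^+$. By monotonicity $X'|S^-$ has a derivation no higher than that of $X|S^-$. The induction hypothesis gives $\vdash X'|S$.

The second is $X|S|S'$ with $S'\supseteq S$, where the old premise was $X|S^+|S'^+$. That premise is $\preceq X|S'^+$, and $X|S^-\preceq X|S'^-$. Monotonicity and the induction hypothesis give $\vdash X|S'$, and hence $\vdash X|S|S'$.

So all the new premises are derivable, and $\vdash X|S$.

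\medskip
{\it Case 2.} Both derivations end with $jump$. Let them select $U_+\in H\cup\{S^+\}$ and $U_-\in H\cup\{S^-\}$. Put $H'=(H\cup\{S\})^\circ$. We claim that
\[
\vdash(R^\circ\cup U_+;H')\qquad\text{and}\qquad\vdash(R^\circ\cup U_-;H').
\]
In $\alpha$ these are just the two premises. Otherwise the premise of the first jump is $(R^\circ\cup U_+;H)|S^+$. Since $R^{\circ\circ}=R^\circ$, the second jump can equally well conclude $(R^\circ;H)|S^-$. By monotonicity, $(R^\circ\cup U_+;H)|S^-$ has a derivation no higher than that of $X|S^-$. The induction hypothesis gives the first half of the claim, and the second is symmetric.

If $U_+$ or $U_-$ belongs to $H$, a jump now yields $X|S$. Otherwise $U_\pm=S^\pm$. Then $\Cut(A)$ gives $\vdash(R^\circ\cup S;H')$, and a jump again yields $X|S$.
\QED

To remove a cut in the root, we follow the cut formula upward to the places where it is principal.

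\begin{defn}\rm
Let $\sigma$ be a signed formula. A {\it $\sigma$-inference} is an instance of a local rule with $\sigma$ principal, in which we drop the requirement that $\sigma$ belong to the root. An eigenvariable must still not be free in $\sigma$. A state $Y$ {\it absorbs} $\sigma$ if $\vdash Z$ whenever $Z\succeq Y$ is the conclusion of a $\sigma$-inference with derivable premises.
\end{defn}

\begin{lemma}\label{absorb}
Let $Y=(R_0;H_0)$ absorb $\sigma$. If $\sL$ is a $4$-system and $\sigma$ has the form $(\Box B)^-$, assume also that $R_0=R_0^\circ$ and $H_0=H_0^\circ$. Then $Z\succeq Y$ and $\vdash Z,\sigma$ imply $\vdash Z$.
\end{lemma}

\Proof
{\it Case 1.} $\sL$ is in $\alpha$ or $\beta_4$. We use induction on the height of the derivation of $Z,\sigma$.

Suppose it ends with a local rule. No rule copies the root, so the premises have the form $Z_i,\sigma$, where the $Z_i\succeq Z$ are the premises of an ordinary inference or a $\sigma$-inference with conclusion $Z$. The induction hypothesis gives $\vdash Z_i$. Hence $\vdash Z$, by the rule or by absorption.

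Suppose it ends with a jump, and let $Z'$ be the premise of the same jump with conclusion $Z$. If the jump discards $\sigma$, its premise is $Z'$ and we are done. If it retains $\sigma$, its premise is $Z',\sigma$, and the additional assumption gives $Z'\succeq Y$. The induction hypothesis yields $\vdash Z'$, and so $\vdash Z$.

\medskip
{\it Case 2.} $\sL$ is in $\beta_5$. Now $ref_n$ may copy $\sigma$ into a component, from which a jump may bring it back. For a sequent $U$, put
\[
U^*=U\cup\{\sigma\}\ \text{ if }R_0\subseteq U,\qquad U^*=U\ \text{ otherwise}.
\]
Then $U\subseteq U^*$, and $U\subseteq V$ implies $U^*\subseteq V^*$. Let $Z^*$ be the result of applying this operation to the root and all components of $Z$. We prove the following by induction on the height of the derivation of $Z^*$.
\begin{center}
If $Z\succeq(\emptyset;H_0)$ and $\vdash Z^*$, then $\vdash Z$.
\end{center}

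Imitate the last inference with conclusion $Z$, selecting $U$ where $U^*$ was selected. The result is an ordinary inference unless $\sigma$ is principal and is absent from the root of $Z$. In that event the root of $Z$ includes $R_0$, so $Z\succeq Y$ and we have a $\sigma$-inference.

Let $Z'$ be one of the new premises. No rule removes a component in $\beta_5$, so $Z'\succeq(\emptyset;H_0)$. The corresponding old premise is $\preceq Z'^*$. For $jump$ and for the last premise of $ref_n$ it equals $Z'^*$. For the other premises we use
\[
U^*\cup V\subseteq U^*\cup V^*\subseteq(U\cup V)^*.
\]
Monotonicity and the induction hypothesis give $\vdash Z'$. Hence $\vdash Z$, by the rule or by absorption.

Finally, if $Z\succeq Y$, then $Z,\sigma\preceq Z^*$. The lemma follows.
\QED

\begin{lemma}\label{modal}
Assume $\Cut(B)$. If $\vdash Z|\{B^+\}$ and $\vdash Z,(\Box B)^-$, then $\vdash Z$.
\end{lemma}

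\Proof
We first show the following.

\medskip
{\bf Claim.} If $\vdash Y|\{B^+\}$, then $Y$ absorbs $(\Box B)^-$.

\medskip
Let $W\succeq Y$ be the conclusion of a $(\Box B)^-$-inference with derivable premise. If the rule is $\Box^-$, the premise is $W|S\cup\{B^-\}$ for a component $S$ of $W$. Monotonicity gives $\vdash W|S\cup\{B^+\}$, so Lemma \ref{boxcut} derives $W|S$, which is $W$. If the rule is $t$, the premise is $W,B^-$. Lemma \ref{refl} and monotonicity give $\vdash W,B^+$, and $\Cut(B)$ gives $\vdash W$. This proves the Claim.

If $\sL$ is not a $4$-system, we conclude by Lemma \ref{absorb} with $Y=Z$.

Let $\sL$ be a $4$-system, and write $Z=(R;H)$. We prove the lemma with its first hypothesis replaced by
\[
\vdash Z|\Pi\cup\{B^+\},\qquad\text{where }\Pi\subseteq\{C^-:(\Box C)^-\in R\}.
\]
The proof is by induction on the height of this derivation. Call $\Pi\cup\{B^+\}$ the marked component.

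If the last rule is $\Box^-$ selecting the marked component, use monotonicity and the induction hypothesis with a larger $\Pi$. No other local rule of a $4$-system selects a component in a way that involves the marked one. Its premises are therefore $Z_i|\Pi\cup\{B^+\}$ with $Z_i\succeq Z$. Since $\vdash Z_i,(\Box B)^-$, the induction hypothesis gives $\vdash Z_i$, and the same rule gives $\vdash Z$.

Suppose the last rule is $jump$. If $\sL\in\alpha$ and it selects a member of $H$, its premise yields $Z$ directly. In all other cases, put $Y=(R^\circ;H^\circ)$. The same jump can conclude $Y|\Pi\cup\{B^+\}$. For each $C^-\in\Pi$ the root of $Y$ contains $(\Box C)^-$, so monotonicity and repeated use of $\Box^-$ give $\vdash Y|\{B^+\}$. By the Claim, $Y$ absorbs $(\Box B)^-$. It also meets the additional assumption of Lemma \ref{absorb}, and $Y\preceq Z$. Hence $\vdash Z$.
\QED

\begin{theorem}\label{cut}
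$\Cut(A)$ holds for every formula $A$.
\end{theorem}

\Proof
Assume it for formulas with fewer logical symbols, and let $\vdash X,A^+$ and $\vdash X,A^-$. By Lemma \ref{absorb} it suffices to show that $X$ absorbs $A^+$. So let $Z\succeq X$ be the conclusion of an $A^+$-inference with derivable premises. We have $\vdash Z,A^-$ by monotonicity, and we must show $\vdash Z$. There is no such inference when $A=\bot$.

\medskip
{\it Case 1.} $A$ is an atom. The rule is $id$, so the root of $Z$ contains $A^-$. Thus $Z,A^-$ is $Z$.

\medskip
{\it Case 2.} $A=\Box B$. The premise is $Z|\{B^+\}$, and Lemma \ref{modal} applies.

\medskip
{\it Case 3.} $A$ is $\neg B$, $B\wedge C$ or $\forall xB$. By Lemma \ref{absorb} it suffices to show that $Z$ absorbs $A^-$. Let $W\succeq Z$ be the conclusion of an $A^-$-inference with derivable premise. We transfer the premises of the $A^+$-inference from $Z$ to $W$ by Lemma \ref{mono}.
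\begin{itemize}
\item For $\neg B$ we have $\vdash W,B^+$ and $\vdash W,B^-$.
\item For $B\wedge C$ we have $\vdash W,B^-,C^-$, as well as $\vdash W,B^+$ and $\vdash W,C^+$.
\item For $\forall xB$ we have $\vdash W,B[z/x]^-$ for some $z$. Substituting $z$ for the eigenvariable in the premise $Z,B[y/x]^+$ and then using monotonicity, we get $\vdash W,B[z/x]^+$.
\end{itemize}
In each case the induction hypothesis gives $\vdash W$.
\QED

\noindent{\it Proof of Theorem \ref{main}.}
Item 3 implies item 1 trivially, and item 1 implies item 2 by Lemma \ref{sound}.

The formulas $A$ with $\vdash(\{A^+\};\emptyset)$ include the axioms of $\QL$ by Lemma \ref{axioms}. They are closed under generalization by $\forall^+$, and under necessitation by $\Box^+$ and $jump$, using Lemma \ref{mono} in both cases. They are closed under modus ponens by two uses of Theorem \ref{cut}, since $(\{(A\supset B)^-,A^-,B^+\};\emptyset)$ is derivable. So item 2 gives $\vdash X_\cH,f(\cH)^+$.

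We also have $\vdash X_\cH,f(\cH)^-$. Indeed, the propositional rules reduce this state to states $\succeq X_\cH,f(S)^-$ with $S\in\cH$. If $S$ is a $\to$-sequent, such a state is derived by propositional rules and Lemma \ref{axioms}. If $S$ is a $\To$-sequent, we first apply $\Box^-$ to the component $S$ and jump to the result.

Theorem \ref{cut} now gives $\vdash X_\cH$, and Lemma \ref{back} gives item 3.
\QED

\subsection{Failure of Cut-Elimination for {\sf KB}, {\sf KDB} and {\sf KTB}}

Kushida \cite[\S6.1]{kushida} expected cut-elimination to fail in $\gamma$ and proposed a hypersequent as a counterexample, without a proof that it needs cut. We show that even an ordinary sequent needs cut.

\begin{theorem}\label{gamma}
For $\sM\in\gamma$, the sequent $\to p,\Box^3\neg\Box^3p$ is provable in the propositional calculus for $\sM$. It has no cut-free proof there, nor in $\sM^{BF}+\forall l_2$.
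\end{theorem}

\Proof
Its image is equivalent to $\neg p\supset\Box^3\Diamond^3\neg p$, a theorem of {\sf KB}. So the sequent is provable by \cite[Theorem 3.1]{kushida} and cut. A cut-free proof of it could contain no quantifier.

Put $C_j=\Box^{3-j}\neg\Box^3p$ for $0\le j\le3$. Call a hypersequent {\it bad} if all its antecedents are empty and we can choose an integer $\ell$ and an integer level for each of its sequents so that:
\begin{itemize}
\item the $\to$-sequents have level $\ell$, and the $\To$-sequents have level $\ell-1$, $\ell$ or $\ell+1$;
\item a sequent of level $j$ contains only copies of $C_j$ and, if $j=0$, of $p$.
\end{itemize}
The given sequent is bad. Suppose it has a cut-free proof. Choose in that proof a bad hypersequent none of whose premises is bad.

It is not initial, and it has no principal formula on the left and no conjunction. If it came by $iw$, $ic$, $ew$, $merge$, $split$, $D$ or $T_2$, the premise would be bad with the inherited levels. For $nec_1$, give the new $\To$-sequent level $\ell+1$. For $nec_2$ and $B_2$, keep all levels and take the level of $S$ as the new $\ell$.

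The rule must therefore introduce $C_3$ by negation on the right. Then $\ell\geq2$, so no sequent has level $0$, and every member of every sequent is some $C_j$. All the $C_j$ are false in the model with one reflexive world where $p$ holds. So the image of the hypersequent is false there, contrary to Lemma \ref{sound}.
\QED

\section{On the Extension with the Barcan Formula}

The calculus $\sM^{BF}$ proves $BF$ \cite[\S7]{kushida}, and with cut it is closed under the rules of {\sf QM}. So it proves $\to A$ for every theorem $A$ of ${\sf QM}+BF$. In this section all models have constant domains; they validate $BF$.

\begin{theorem}\label{bfpos}
Cut-elimination holds for $\sM^{BF}$ when $\sM$ is {\sf KB5} or {\sf S5}. It holds for $\sM^{BF}+\forall l_2$ when $\sM$ is {\sf KB5}, {\sf S5}, {\sf K45} or {\sf KD45}.
\end{theorem}

\Proof
The logics {\sf KB5} and {\sf S5} derive the axiom $B$, so $BF$ is already a theorem of {\sf QM} (see \cite[F9]{kushida}). By Lemma \ref{sound} and Theorem \ref{main}, every provable hypersequent then has a cut-free proof in $\sM^+$.

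For {\sf K45} and {\sf KD45} we use the usual saturation argument. Suppose $\cH$ has no cut-free proof in $\sM^{BF}+\forall l_2$. Join its $\to$-sequents into one, called the root, adding an empty one if there are none. The result has no cut-free proof either, by $split$ in the first case and by $5_2$ and $merge$ in the second. Each of the following enlargements preserves this property.
\begin{enumerate}
\item In any sequent, add the formulas prescribed by one of $\neg^\pm,\wedge^\pm,\forall^\pm$. For $\wedge^+$ choose a suitable premise, and for $\forall^+$ a variable new to the whole hypersequent. The required rules are available for both sorts.
\item If $\Box A$ is in some succedent, add the sequent $\To A$. This is justified by $nec_1$ or $4_r$, and $merge$.
\item If $\Box A$ is in some antecedent, add $A$ to the antecedent of any $\To$-sequent. This is justified by $K$, then $5_1$ if $\Box A$ lies in a $\To$-sequent, and $merge$.
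\item For {\sf KD45}, add an empty $\To$-sequent. This is justified by $D$ and $merge$.
\end{enumerate}
Perform these steps in a sequence in which every possible task is eventually done, and take the limit of each sequent. No limit sequent has $\bot$ on the left or an atom on both sides.

Take the limit sequents as worlds, and let every world see exactly the $\To$-sequents. This relation is transitive and Euclidean, and it is serial for {\sf KD45}. Take the variables as the domain, and make an atom true at a world iff it is in the antecedent. By induction on formulas, antecedent formulas are true at their world and succedent formulas are false. So $f(\cH)$ is false at the root, and $\cH$ is unprovable by Lemma \ref{sound}.
\QED

In the remaining cases one sequent serves as a counterexample. It is similar in spirit to the known counterexamples for the intuitionistic logic of constant domains \cite{le}. Put
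\[
E=\forall xPx,\qquad E'=\neg\forall y\neg E,\qquad
F=\forall x\Box(q\supset\Box Px),\qquad G=\Box(q\supset\Box E').
\]
The quantifier $\forall y$ is vacuous, so $E'$ is equivalent to $E$. Two uses of $BF$ show that $F\supset G$ is a theorem of ${\sf QK}+BF$. Hence $F\to G$ is provable in every $\sM^{BF}$.

\begin{theorem}\label{bfneg}
The sequent $F\to G$ has no cut-free proof in
\begin{enumerate}
\item[(i)] $\sM^{BF}+\forall l_2$ for $\sM\in\alpha$;
\item[(ii)] $\sM^{BF}+\forall l_2$ for $\sM={\sf K5},{\sf KD5}$;
\item[(iii)] $\sM^{BF}$ for $\sM={\sf K45},{\sf KD45}$.
\end{enumerate}
\end{theorem}

\Proof
In each case we choose a frame for $\sM$ and a set $N$ of successors of a world $r$.
\begin{enumerate}
\item[(i)] The worlds are $r,u,v,w$, with the preorder generated by $r<u<v$ and $r<w$. Let $N=\{r,u,w\}$.
\item[(ii)] The worlds are $r,u,v$. The world $r$ sees only $u$, and $u,v$ each see $u,v$. Let $N=\{u\}$.
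\item[(iii)] The worlds are $r,u,v$, and each sees exactly $u,v$. Let $N=\{u,v\}$.
\end{enumerate}
The domain is $\{0,1\}$, and every free variable denotes $0$. The letter $q$ holds only at $u$. The extension of $P$ is $\{0,1\}$ at $r$ and $u$, it is $\{0\}$ at $v$, and it is empty at $w$. Then $G$ is false at $r$, and every instance $\Box(q\supset\Box Pz)$ of $F$ is true everywhere.

Suppose there is a cut-free proof. By the subformula property with polarities, the only members of succedents that begin with $\Box$ or $\forall$ are $G$, $\Box E'$ and $E$. The only members of antecedents that begin with $\forall$ are $F$ and $\forall y\neg E$.

Say that a sequent is {\it refuted} at a world if its antecedent formulas are true there and its succedent formulas are false, except that at $r$ we count $F$ as true. A hypersequent of the proof is {\it bad} if its $\to$-sequents are refuted at $r$ and each of its $\To$-sequents is refuted at some world in $N$. In case (iii) we also require that neither $E$ nor $\neg E$ is a member of any of its sequents.

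The end sequent is bad, and no initial sequent is bad. We get a contradiction by showing that a bad conclusion has a bad premise. This is immediate for the propositional rules and for $iw,ic,ew,merge,split$.

{\it The rules $K,D,T_1,T_2,4_l,5_1$.} For $K$ and $D$, note that $N$ is a nonempty set of successors of $r$. The rules $T_1,T_2$ occur only in (i), where the frame is reflexive and $r\in N$. For $4_l$ use transitivity. For $5_1$, note that in a Euclidean frame $\Box A$ holds at $r$ whenever it holds at a successor of $r$.

{\it The rules $nec_1,4_r$.} We need a world in $N$ where the formula under the box is false. In (i), take $u$ for $G$ and $w$ for $\Box E'$. In (ii) only $nec_1$ occurs, and $N$ is the set of successors of $r$. In (iii), $N$ is the set of successors of every world.

{\it The rules $nec_2,5_2$.} The conclusion has only $\To$-sequents. If one of them is refuted at $r\in N$, we are in (i), the rule is $nec_2$, and the premise is bad. Otherwise each is really false at a successor of $r$. Then the image of the conclusion is false at $r$, contrary to Lemma \ref{sound}.

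{\it The quantifier rules.} For $\forall l$, either the principal formula is $F$ or it is really true; in both cases its instance is true. For $\forall r$ the principal formula is $E$. In (i) the sequent must then be refuted at $w$, where every $Pz$ is false. In (ii) this case cannot arise, since $E$ is true at $r$ and $u$. In (iii) it is excluded by the extra requirement.

It remains to check that the extra requirement in (iii) passes to the premise. Reading upward, $E$ can arise only from $\neg E$, and $\neg E$ only from $\forall y\neg E$. In the absence of $\forall l_2$, the latter step takes place in a $\to$-sequent. But $\forall y\neg E$ is false at $r$.
\QED

Theorems \ref{main}, \ref{gamma}, \ref{bfpos} and \ref{bfneg} together prove Theorem \ref{table}.

\section{On Kripke Incompleteness and Interpolation}

Cut-elimination gives a short syntactic proof of instances of Shehtman's incompleteness theorem \cite{shehtman}. We include it to confirm that Theorem \ref{main} covers infinitely many incomplete logics. Note that the logics ${\sf K5}+Alt_n$ are distinguished from each other by finite clusters.

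\begin{corollary}
Let $\sL$ be {\sf K5}, {\sf KD5}, {\sf K45}, {\sf KD45}, or ${\sf K5}+Alt_n$ with $n\ge1$. Then $\QL$ is Kripke incomplete.
\end{corollary}

\Proof
Let $V=\forall x(\Box Px\supset Px)$. A predicate Kripke frame for $\QL$ is Euclidean, so every successor of a world is reflexive and $\Box V$ is valid.

Read a supposed derivation of $(\{(\Box V)^+\};\emptyset)$ upward. Its components contain only $V^+$ and formulas $(Py)^-$. So $(Py)^+$ lies in a root only if $y$ was the eigenvariable of an application of $\forall^+$ since the last jump. At that application $(Py)^-$ was not in the root, and only a jump can put it there. Hence $id$ never applies. Every other rule of $\GL$ has a premise, so there is no derivation. By the proof of Theorem \ref{main}, $\Box V\notin\QL$.
\QED

A logic has {\it Craig interpolation} if for each theorem $A\supset B$ there are theorems $A\supset C$ and $C\supset B$ such that the predicate letters and free variables of $C$ are common to $A$ and $B$. For $\sM\in\alpha$, the logic {\sf QM} has this property (see Fitting \cite{fitting}). Fine \cite{fine} showed that it fails for the logics between ${\sf QK}+BF$ and {\sf QS5}, which include the five quantified logics of the cube that derive $B$. The next theorem settles the other four.

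\begin{theorem}
{\sf QK45} and {\sf QKD45} have Craig interpolation. {\sf QK5} and {\sf QKD5} do not.
\end{theorem}

\Proof
Let $\sL\in\beta_4$, and consider a derivation in $\GL$ of a state without components. In each of its states $(R;H)$, a component has at most one positive formula, and exactly one if $d$ is absent. Each negative formula $C^-$ of a component satisfies $(\Box C)^-\in R$.

Replace $(R;H)$ by the ordinary sequent $R\cup\{(\Box B)^+:B^+\text{ occurs in }H\}$. The rules $\Box^\pm$ and $d$ become repetitions. Up to weakening and contraction, $jump$ becomes a rule of the kind used by Shvarts \cite{shvarts}:
\[
\frac{\Gamma,\Box\Gamma\to\Box\Delta,\Theta}{\Box\Gamma\to\Box\Delta,\Box\Theta}
\]
Here $\Theta$ is a single formula, or possibly empty for {\sf KD45}. This rule is sound for $\QL$. Thus $\QL$ is axiomatized by cut-free first-order {\sf LK} with this rule, and we can use Maehara's method.

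Only the modal rule needs checking. Divide its conclusion into two parts, numbered so that $\Theta$ belongs to the first. The induction hypothesis gives a formula $C$ in the common vocabulary with
\[
C,\Gamma_1,\Box\Gamma_1\to\Box\Delta_1,\Theta\qquad\text{and}\qquad\Gamma_2,\Box\Gamma_2\to\Box\Delta_2,C.
\]
Weakening and the rule give $\Box C,\Box\Gamma_1\to\Box\Delta_1,\Box\Theta$ and $\Box\Gamma_2\to\Box\Delta_2,\Box C$. So $\Box C$, or its negation if the parts are taken in the other order, is an interpolant.

For the negative half we adapt Fine's example \cite{fine}. Put
\[
A=\Diamond\bigl(p\wedge\Diamond\forall x(Px\supset\Box(p\supset\neg Px))\bigr),\qquad
B=\Box\bigl(q\wedge\Box\exists x(Px\wedge\Box(q\supset Px))\bigr).
\]
Then $A\supset\neg B$ is a theorem of {\sf QK5}, by the following derivation in $\mathcal G_{\sf K5}$, read upward. Create a component $S$ from the diamond of $A$, add to it the formula under the box of $B$, and jump to it. Do the same with the inner diamond and box. Choose an eigenvariable $y$ for $\exists x$, and instantiate $\forall x$ with $y$. The root now contains $(\Box(q\supset Py))^-$ and $(\Box(p\supset\neg Py))^-$. Apply $\Box^-$ with both to $S$, and jump to the result. Since $S$ asserts $p$ and $q$, the new root is propositionally contradictory.

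We define two models with constant domain $\mathbb N$. Let $e$ be the set of even numbers. Let $W_1$ consist of all infinite, coinfinite subsets of $\mathbb N$, and let $W_2$ consist of the sets that differ finitely from $e$. The $i$-th model has the worlds $W_i\cup\{r_i\}$. Every world in $W_i$ sees exactly $W_i$, and $r_i$ sees only $e$. The extension of $P$ is $a$ at a world $a\in W_i$ and is empty at $r_i$. The letters $p,q$ hold only at $e$. Both frames are serial and Euclidean. The formula $A$ is true at $r_1$, because $\mathbb N\setminus e\in W_1$. The formula $B$ is true at $r_2$, because every member of $W_2$ meets $e$.

Let $a\in W_1$ and $b\in W_2$. Let $\vec m,\vec n$ be tuples such that $m_i=m_j$ iff $n_i=n_j$, and $m_i\in a$ iff $n_i\in b$. Then $(a,\vec m)$ and $(b,\vec n)$ satisfy the same formulas in the letter $P$, by induction on formulas. The step for $\forall$ uses that $a$ and $b$ are infinite and coinfinite. The step for $\Box$ uses that each $W_i$ realizes every membership pattern on a finite set.

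A second induction, using the case $a=b=e$ and $\vec m=\vec n$ for $\Box$, shows that $(r_1,\vec m)$ and $(r_2,\vec m)$ satisfy the same formulas in $P$. An interpolant for $A\supset\neg B$ in {\sf QK5} or {\sf QKD5} would be true at $r_1$ and false at $r_2$. So there is none.
\QED

\section{Concluding Remarks}

We have determined which of Kushida's propositional and quantified calculi admit cut-elimination. Without the Barcan rule, his theorem extends to the quantified versions of all twelve logics, and to all extensions of {\sf K5} by axioms of modal depth at most one. With the Barcan rule it survives only in the cases listed in Theorem \ref{table}.

Our negative results concern these particular calculi and say nothing about other rule sets or deeper nesting. On the positive side, we do not know whether $\QL$ has a cut-free calculus of this kind for every normal extension $\sL$ of {\sf K5}.

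\end{document}
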